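# The Price of a Unified Accelerated Method: An Unknown Strong Convexity Parameter Costs Deterministic Methods Θ(√κ) Extra Queries in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods for convex and strongly convex objectives can be joined into one family that is continuous in the strong convexity parameter $\mu$, but the user must still supply $\mu$. We show that this input cannot be removed for free. Let the smoothness constant $L$ be known, let $\kappa=L/\mu$ be large, and let $0\le\mu'\le\mu/2$. Measure error by the distance to the minimizer on strongly convex classes, and by the function value on the convex class. Then every deterministic first-order method with $N\ge\sqrt\kappa$ queries, in dimension at least $2N+3$, is $\Omega(\sqrt\kappa)$ queries behind the minimax optimal method for $\mu$ or for $\mu'$. No restriction is placed on memory, computation or the location of the queries. In particular, no such method is asymptotically minimax for both convex and strongly convex functions. The proof shows that an adversary can confine every nearly optimal method to one continuous-time trajectory, and that this trajectory is strictly suboptimal for smaller parameters. The order is sharp: for all $0<\mu\le L/2$, a method that knows only $L$ is at most $O(\sqrt\kappa)$ queries behind.

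**Keywords:** Convex optimization, Nesterov acceleration, oracle complexity, adaptivity

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ lies in the class $\mathcal F_{\mu,L}$ of $L$-smooth, $\mu$-strongly convex functions that have a minimizer, with $0\le\mu<L$. We write $q=\mu/L$ and $\kappa=1/q$. A *method* is a deterministic rule that queries $(f(y),\nabla f(y))$ at $N$ points of its choice and returns a point $\hat x$. The starting point is the origin, $x^*$ is the nearest minimizer, and $R=\|x^*\|$.

**Unified acceleration.** Kim and Yang (2023a) asked why the standard forms of Nesterov's method treat $\mu=0$ and $\mu>0$ separately. They constructed a Lagrangian, an ODE and an algorithm that are continuous at $\mu=0$, using hyperbolic functions of $\sqrt\mu\,t$. This unifies the formulas, but it still gives a different algorithm for each $\mu$. The remaining question is whether that is unavoidable.

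> *Can one method, without being told $\mu$, be as fast as the best tuned method for every $\mu$?*

### 1.1 The best tuned methods

Let $\operatorname{err}(\mathcal A;N,\mu)$ be the least $\epsilon$ such that, on every $f\in\mathcal F_{\mu,L}$, the method $\mathcal A$ achieves
$$\|\hat x-x^*\|^2\le\epsilon R^2\quad(\mu>0),\qquad f(\hat x)-f(x^*)\le\epsilon LR^2\quad(\mu=0).$$
Let $\operatorname{opt}(N,\mu)$ be its infimum over all methods. Define an increasing sequence by $A_0=0$ and
$$A_k=(1+q)A_{k+1}-2\sqrt{A_{k+1}(1+qA_{k+1})}.\tag{1}$$
For $d\ge2N+1$ it is known that
$$\operatorname{opt}(N,\mu)=\frac1{1+qA_N}\quad(\mu>0),\qquad \operatorname{opt}(N,0)\le\frac1{A_N},\qquad \operatorname{opt}(N,0)\sim\frac1{N^2}.\tag{2}$$
The upper bounds come from the information-theoretic exact method, ITEM (Taylor and Drori, 2023, Theorem 3), and its case $\mu=0$, the optimized gradient method (Kim and Fessler, 2016). The lower bounds are due to Drori and Taylor (2022) and Drori (2017).

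### 1.2 Contributions

The answer to the question is no.

- **Lower bound (Theorem 5, the main result).** Fix $\vartheta<1$, and let $\kappa$ be large and $0\le\mu'\le\vartheta\mu$. For $N\ge\sqrt\kappa$ and $d\ge2N+3$, every deterministic method satisfies
$$\operatorname{err}(\mathcal A;N,\tilde\mu)\ge\operatorname{opt}(N-\lceil c\sqrt\kappa\rceil,\tilde\mu)$$
for some $\tilde\mu\in\{\mu,\mu'\}$. Here $c>0$ depends only on $\vartheta$.
- **Rigidity (Propositions 3 and 4).** We construct an adversary against which a method either falls behind for $\mu$ or spends almost all of its early queries near an explicit continuous-time trajectory. The trajectory obeys the hyperbolic averaging equation of Kim and Yang, with a rescaled parameter. A continuous-time model thus constrains arbitrary adaptive methods.
- **Sharpness (Theorem 7).** For all $0<\mu\le L/2$, one method that knows only $L$ is at most $O(\sqrt\kappa)$ queries behind. The price of not knowing $\mu$ is therefore additive, of order $\sqrt\kappa$, and does not grow with the accuracy.

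### 1.3 Related work

Without knowledge of $\mu$, the complexity $\sqrt\kappa\log(1/\epsilon)$ is attained up to constant or logarithmic factors by restarts (Nesterov, 2013; Lan et al., 2023). Recent alternatives are due to Jiang et al. (2026), Kuruzov et al. (2026a) and, when the optimal value is known, Benedetti et al. (2026). These results do not decide whether any loss is necessary.

The known negative results restrict the method. Arjevani and Shamir (2016) treat coefficients fixed in advance, and Kuruzov et al. (2026b) treat subspace methods with prescribed memory. Carmon and Hinder (2024) prove a price of adaptivity in stochastic optimization. We know of no earlier lower bound of growing order on the cost of an unknown $\mu$ for unrestricted deterministic methods with exact gradients.

We borrow several tools. Our consistency conditions are those of Taylor et al. (2017). Lemma 1 adapts the hard function of Drori and Taylor (2022) so that it can be started from any history, an idea developed for $\mu=0$ by Grimmer et al. (2024). Section 5 uses the triple momentum method (Van Scoy et al., 2018) and its Lyapunov function (Cyrus et al., 2018). It estimates $\mu$ by a running minimum of observed curvatures, as Cavalcanti et al. (2025) do.

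## 2 Preliminaries

### 2.1 Convex analysis of transcripts

Put
$$m=\frac{\mu}{1-q},\qquad h=(L+m)^{-1/2},\qquad\text{so that } mh^2=q.$$
The members of $\mathcal F_{\mu,L}$ are the Moreau envelopes $f(y)=\min_x\{\varphi(x)+\frac L2\|x-y\|^2\}$ of closed proper $m$-strongly convex functions $\varphi$ that have a minimizer. The two functions share their minimizers and minimum value. The answer to a query $y_i$ is equivalent to the triple
$$g_i=\nabla f(y_i),\qquad x_i=y_i-g_i/L,\qquad\varphi_i=f(y_i)-\|g_i\|^2/(2L),$$
which satisfies $\varphi(x_i)=\varphi_i$ and $g_i\in\partial\varphi(x_i)$.

A *transcript* is a finite list of such triples. Define
$$Q^m_j(x)=\varphi_j+\langle g_j,x-x_j\rangle+\tfrac m2\|x-x_j\|^2.$$
The transcript is *$m$-consistent* if $Q_j^m(x_i)\le\varphi_i$ for all $i,j$. It is then realized by $\varphi=\max_jQ_j^m$, and it is also $m'$-consistent for $0\le m'\le m$. The room that it leaves for a minimizer at $u$ is measured by
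$$\operatorname{gap}_m(u)=\min_i\{\varphi_i-\tfrac m2\|x_i-u\|^2\}-\max_jQ^m_j(u).$$

It is convenient to subtract $\frac m2\|x\|^2$. Set
$$\psi_i=\varphi_i-\tfrac m2\|x_i\|^2,\qquad s_i=g_i-mx_i,\qquad a_i(x)=\psi_i+\langle s_i,x-x_i\rangle.$$
Then $m$-consistency means $a_j(x_i)\le\psi_i$ for all $i,j$. A triple $(x_i,s_i,\psi_i)$ answers $y_i$ exactly when $x_i=(1-q)y_i-h^2s_i$. For $0\le\eta\le m$,
$$\operatorname{gap}_{m-\eta}(u)=\min_i\{\psi_i+m\langle u,x_i-u\rangle+\tfrac\eta2\|x_i-u\|^2\}-\max_j\{a_j(u)-\tfrac\eta2\|x_j-u\|^2\}.\tag{3}$$

### 2.2 Lyapunov arguments for lower bounds

For $j\ge1$, a transcript is *at stage $j$ for $\mu$* if it is $m$-consistent and some $u$ satisfies
$$\operatorname{gap}_m(u)>0,\qquad\|u\|^2\le h^2A_j\operatorname{gap}_m(u).$$
The next lemma says that a method which falls behind can never catch up.

**Lemma 1.** *Suppose that a transcript is at stage $j$ for $\mu$.*

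*(a) Any query can be answered so that the extended transcript is at stage $j+1$.*

*(b) If it is the complete transcript of an $N$-query method $\mathcal A$, then $\operatorname{err}(\mathcal A;N,\mu)\ge\operatorname{opt}(j+1,\mu)$.*

*Each part requires one unit vector orthogonal to the transcript, to $u$, and to the new query or output.*

The proof is in Appendix A. All vectors in our constructions lie in the span of the queries, the output and these unit vectors, so $d\ge2N+3$ suffices.

### 2.3 Hyperbolic functions

With $\operatorname{sinhc}x=\sinh(x)/x$, define
$$w(t)=w_m(t)=t^2\operatorname{sinhc}^2(\sqrt m\,t),\quad\delta(t)=\operatorname{sech}(\sqrt m\,t),\quad\gamma=w^{-1/2},\quad p=\gamma\delta.$$
These functions satisfy
$$(1+mw)\delta^2=1,\qquad\dot w=2/p,\qquad-\dot p/p=\gamma/\delta+m\delta/\gamma.\tag{4}$$

For $q>0$, write $1+qA_k=\cosh^2\theta_k$ with $\theta_k\ge0$. Then (1) becomes $\cosh\theta_k=\cosh\theta_{k+1}-\sqrt q\sinh\theta_{k+1}$. Convexity of $\cosh$ gives $\theta_{k+1}-\theta_k\ge\sqrt q$. We also have $\cosh\theta_k\ge(1-\sqrt q)\cosh\theta_{k+1}$. Therefore
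$$h^2A_k\ge w_m(kh),\qquad(1+qA_k)^{-1}\ge(1-\sqrt q)^{2k}.\tag{5}$$
Both inequalities extend to $q=0$ by continuity.

## 3 Incompatibility in Continuous Time

In $L^2[0,1]$, consider the curves
$$Z(t)=\delta\,\mathbf 1_{[0,t]},\qquad X(t)=\delta\cdot\Big(1-\frac{w(\cdot)}{w(t)}\Big)_+,\qquad X(0)=0.$$
They satisfy $\dot X=(\dot w/w)(Z-X)$. This is the first equation of the unified system of Kim and Yang (2023a), with $\sqrt m$ in place of $\sqrt\mu/2$. The ODE model of ITEM is studied by Kim and Yang (2023b).

The following picture motivates the definitions and is not used in the proofs. When ITEM runs on its hard function, the answer at time $t$ lies at $X(t)$ and has the plane
$$x\mapsto p(t)+m\langle Z(t),Z(t)-x\rangle-\gamma(t)x(t).$$
We ask what these answers are worth if the true parameter is $m-\eta$. To find out, we choose $u$ to equalize the terms in the maximum in (3), and evaluate the minimum at $t=1$.

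Accordingly, let $u=Z(1)+v$, where $v\in C[0,1]$ solves the linear equation
$$\gamma(t)v(t)+m\langle Z(t),v\rangle=\eta H(t),\qquad H(t)=\langle u,X(t)\rangle-\tfrac12\|X(t)\|^2,\tag{6}$$
and put
$$\Theta=p(1)+m\langle v,X(1)-2Z(1)-v\rangle+\eta\big(\|u\|^2-H(1)\big).$$

**Proposition 2.** *There is $\bar m>0$ such that, for $0\le\eta\le m\le\bar m$, equation (6) has a unique solution, which depends continuously on $\eta$. It satisfies $\|v\|\le1$, $\frac12\le\Theta\le2$, and*
$$w_{m-\eta}(1)\,\Theta-\|u\|^2\ge\eta^2/300.$$

The proof is in Appendix B. The terms of first order in $\eta$ cancel exactly, and the incompatibility appears at second order.

## 4 Lower Bound for Deterministic Methods

Proposition 2 concerns a single trajectory, and a general method has two ways to avoid it. It can query elsewhere. It can also reactivate old planes at new points, which makes them stronger in (3) when $\eta>0$. Our adversary charges for the first with a penalty function and for the second with guards.

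### 4.1 Proposed adversary

Fix a small absolute constant $\zeta\le1/32$, and then a small absolute constant $0<m\le\min\{\bar m,\zeta/5\}$. Multiplying all objectives by one constant, we may assume that $\mu/(1-q)=m$. Then $h=(m\kappa)^{-1/2}$ is small when $\kappa$ is large. Put
$$t_k=\sqrt h+kh,\qquad n=\max\{k:t_k\le1\}\le\sqrt\kappa,\qquad\lambda_k=h\,\gamma(t_{k+1})/\delta(t_{k+1}).$$
For a radius $r\in(0,1]$, the penalty is the Huber function
$$E(x)=\max_{\|\xi\|\le\zeta}\Big\{\langle\xi,x\rangle-\frac r{2\zeta}\|\xi\|^2\Big\}\ge\max\{0,\ \zeta\|x\|-\zeta r/2\}.$$
Its gradient is the projection of $\zeta x/r$ onto the ball of radius $\zeta$.

The adversary keeps vectors $z_k,c_k$, numbers $p_k,\Lambda_k$, and affine functions $\ell_j$, some of whose indices are marked *good*. Initially $z_0=c_0=0$, $p_0=p(t_0)$ and $\Lambda_0=0$. Define
$$\begin{aligned}
M_k(x)&=p_k+m\langle z_k,z_k-x\rangle+E(x-c_k),\\
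G_k(x)&=\max_{j<k,\ j\text{ good}}\{\ell_j(x)+\tfrac\zeta4(\|x-c_j\|-r)\}-\Lambda_k,\\
C_k(x)&=\max_{j<k}\ell_j(x).
\end{aligned}$$
Empty maxima equal $-\infty$. The terms of $G_k$ are the guards.

For $0\le k<n$, the query $y_k$ is answered as follows. Let $V_k=\operatorname{span}\{y_0,\dots,y_k,e_0,\dots,e_{k-1}\}$.

1. For a number $\Delta$, let $(x^\circ,\rho)\in V_k\times\mathbb R$ minimize
$$\max\{M_k(x)-\Delta,\ G_k(x)-\rho,\ C_k(x)\}+\frac{\|x-(1-q)y_k\|^2}{2h^2}+\frac{\rho^2}{2h}.$$
Put $\xi=\nabla E(x^\circ-c_k)$ and $P=p_k+\langle\xi,z_k-c_k\rangle-\frac r{2\zeta}\|\xi\|^2$. As a function of $\Delta$, $P$ is bounded and continuous. We can therefore choose $\Delta$ so that $\Delta=\lambda_kP$.

2. Let $\psi_k$ be the value of the maximum at $(x^\circ,\rho)$. The optimality conditions give convex weights $\alpha,\beta,1-\alpha-\beta$, supported on the terms that attain it. They also give affine functions $\bar M,\bar G,\bar C$, with slopes in $V_k$, that support $M_k,G_k,C_k$ at $x^\circ$. These satisfy $\rho=\beta h$, and $\alpha\bar M+\beta\bar G+(1-\alpha-\beta)\bar C$ has slope $s^\circ=((1-q)y_k-x^\circ)/h^2$. Terms of weight zero are omitted. Note that $\bar M(z_k)=P$.

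3. Take a unit vector $e_k\perp V_k$ and put $\Gamma=\sqrt{\alpha\Delta+\beta^2h}/h$. Answer with $\psi_k$ and
$$x_k=x^\circ+h^2\Gamma e_k,\qquad s_k=s^\circ-\Gamma e_k.$$

4. If $\alpha+\beta=0$, create no plane and put $\delta_k=0$. Otherwise put
$$\ell_k=\frac{\alpha\bar M+\beta\bar G-\Gamma\langle e_k,\cdot\rangle}{\alpha+\beta},\qquad\delta_k=\frac{\alpha P+\beta\zeta}{\Gamma}.$$
Mark $k$ good if $\alpha\ge\frac12$ and $\|\xi\|\le\zeta/2$.

5. Update
$$z_{k+1}=z_k+\delta_ke_k,\quad c_{k+1}=c_k+2\lambda_k(z_k-c_k),\quad\Lambda_{k+1}=\Lambda_k+\beta h+h^2\Gamma,$$
$$p_{k+1}=p_k-\Delta-m\delta_k^2+U_k,\qquad U_k=E(x^\circ-c_k)-E(x_k-c_{k+1}).$$

We write $\alpha_k,\xi_k$, and so on when the step matters.

### 4.2 Lyapunov analysis and rigidity

The energy of the adversary is $\mathcal E_k=w(t_k)p_k-\|z_k\|^2$.

**Proposition 3.** *If $h$ is small enough in terms of $r$, the adversary is well defined and its transcript is $m$-consistent. Moreover $\operatorname{gap}_m(z_n)\ge p_n$, $p_n\in[\frac12,3]$, and, with an absolute constant $C$,*
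$$\mathcal E_n\ge h\sum_{k<n}\Big(r\,t_k\|\xi_k\|^2+\frac{1-\alpha_k}{16}\Big)-\frac{C\sqrt h}r.\tag{7}$$

Identify $e_k$ with $h^{-1/2}\mathbf 1_{[t_k,t_{k+1})}\in L^2[0,1]$. In the next statement, $o(1)$ tends to zero as $\varepsilon+h\to0$ with $r$ fixed, uniformly over methods, $k$ and $\eta$.

**Proposition 4.** *Suppose that $\mathcal E_n<\varepsilon$.*

*(a) We have $z_k=Z(t_k)+o(1)$ and $c_k=X(t_k)+o(1)$. All but a fraction $o(1)$ of the steps are good, and good steps satisfy $\|x_k-c_k\|\le r$.*

*(b) For every $\eta\in[0,m]$, with $u$ and $\Theta$ as in Section 3, some $\tilde u\in\operatorname{span}\{e_k\}$ satisfies*
$$\|\tilde u\|^2\le\|u\|^2+o(1),\qquad\operatorname{gap}_{m-\eta}(\tilde u)\ge\Theta-Cr-o(1).$$

Both propositions are proved in Appendix C.

### 4.3 The main theorem

**Theorem 5.** *For every $\vartheta\in[0,1)$ there are $c>0$ and $\kappa_0$ with the following property. Let $\mu>0$, $\kappa=L/\mu\ge\kappa_0$, $0\le\mu'\le\vartheta\mu$, $N\ge\sqrt\kappa$ and $d\ge2N+3$. Let $\mathcal A$ be any deterministic $N$-query method, possibly depending on $L,\mu,\mu'$ and $N$. Then, for at least one $\tilde\mu\in\{\mu,\mu'\}$,*
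$$\operatorname{err}(\mathcal A;N,\tilde\mu)\ge\operatorname{opt}\big(N-\lceil c\sqrt\kappa\rceil,\tilde\mu\big).$$

*Proof.* The parameter associated with $\mu'$ is $m'=m-\eta$, where $\eta\ge\eta_0:=(1-\vartheta)m$. Answer the first $n$ queries with the adversary.

Proposition 2 gives $\|u\|^2\le(w_{m'}(1)-\eta_0^2/600)\Theta$. Choose $r$, and then $\varepsilon$ and an upper bound on $h$, small in terms of $\eta_0$. If $\mathcal E_n<\varepsilon$, Proposition 4 then gives $\operatorname{gap}_{m'}(\tilde u)>0$ and
$$\|\tilde u\|^2\le\big(w_{m'}(1)-\eta_0^2/1200\big)\operatorname{gap}_{m'}(\tilde u).$$
In this case take $\tilde\mu=\mu'$. If $\mathcal E_n\ge\varepsilon$, Proposition 3 gives
$$\|z_n\|^2\le\big(w_m(1)-\varepsilon/3\big)\operatorname{gap}_m(z_n),$$
and we take $\tilde\mu=\mu$.

Let $\tilde m\le m$, $\tilde h\ge h$ and $\tilde A_j$ be the quantities associated with $\tilde\mu$. Put $\tau=\min\{\varepsilon/9,\eta_0^2/3600\}$ and $j=\lceil(1-\tau)/h\rceil$. Since $\dot w_{\tilde m}\le3$ on $[0,1]$, inequality (5) gives
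$$w_{\tilde m}(1)-3\tau\le w_{\tilde m}(1-\tau)\le w_{\tilde m}(j\tilde h)\le\tilde h^2\tilde A_j.$$
So after $n$ queries the transcript is at stage $j$ for $\tilde\mu$. Applying Lemma 1 to the remaining queries yields
$$\operatorname{err}(\mathcal A;N,\tilde\mu)\ge\operatorname{opt}(N-(n-j-1),\tilde\mu).$$
For small $h$ we have $n-j-1\ge1+\tau/(2h)=1+\frac12\tau\sqrt{m\kappa}$. Take $c=\frac12\tau\sqrt m$. ∎

The value $\tilde\mu$ is fixed after at most $\sqrt\kappa$ queries, and Lemma 1 allows arbitrary later queries. The loss therefore remains even if $\tilde\mu$ is disclosed to the method at that time.

**Corollary 6.** *There is an absolute $c'>0$ such that, for all large $N$ and $d\ge2N+3$, every deterministic method satisfies*
$$\max_{\mu\in\{0,\,L/N^2\}}\frac{\operatorname{err}(\mathcal A;N,\mu)}{\operatorname{opt}(N,\mu)}\ge1+c'.$$

*Proof.* Apply Theorem 5 with $\kappa=N^2$ and $\mu'=0$. If $\tilde\mu=0$, use $\operatorname{opt}(N,0)\sim N^{-2}$. Otherwise $\theta_N\ge1$ and $\theta_N-\theta_{N-\lceil cN\rceil}\ge c$. Since $\log\cosh$ is convex, the ratio is at least $\cosh^2(1)/\cosh^2(1-c)$. ∎

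## 5 Further Exploration: The Order √κ Is Sharp

Normalize $L=1$ and write $m(\sigma)=\sigma^2/(1-\sigma^2)$. At any time, let $\hat\sigma$ be the largest $\sigma\le1/\sqrt2$ for which the transcript is $m(\sigma)$-consistent. Let $\hat x$ be the point $x_i$ with the least $\varphi_i$. Fix a small absolute constant $\varepsilon_0\le\frac14$ and alternate between two phases.

1. **Convex phase.** Resume a single run of ITEM with parameter $0$, started at the origin, until that run has made at least $1/\hat\sigma$ queries.
2. **Epoch.** Put $\omega=\hat\sigma$, $x_0=\hat x$ and $v_0=0$, with indices local to the epoch. For $k=0,1,\dots$, query $y_k=x_k+v_k$ and put $g_k=\nabla f(y_k)$ and $x_{k+1}=y_k-g_k$. Let $\sigma_k$ be the updated $\hat\sigma$. End the epoch if $\sigma_k<(1-\varepsilon_0)\omega$. Otherwise put
$$v_{k+1}=\frac{1-\sigma_k}{1+\sigma_k}\big((1-\sigma_k)v_k-2g_k\big).$$

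**Theorem 7.** *There is an absolute constant $C$ such that, for all $0<\mu\le L/2$, $N\ge\lceil C\sqrt\kappa\rceil$ and $d\ge2N+1$, this method satisfies*
$$\operatorname{err}(\mathcal A;N,\mu)\le\operatorname{opt}\big(N-\lceil C\sqrt\kappa\rceil,\mu\big).$$

The proof is in Appendix D.

## 6 Conclusions

In high dimension, the dependence of exactly optimal deterministic methods on $\mu$ cannot be removed. Uncertainty between just two values, such as $\mu$ and $0$, already costs order $\sqrt\kappa$ queries. For $0<\mu\le L/2$, complete ignorance of $\mu$ costs no more than this order.

We have determined only the order: our constant $c$ is very small and our constant $C$ is large. The lower bound does not cover randomized methods, because the hard function depends on the queries. It also does not cover the function-value criterion for $\mu>0$, whose exact complexity is studied by Drori (2026).

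## Appendix A. Proof of Lemma 1

**(a)** Let $\pi=\operatorname{gap}_m(u)$, and shift all values so that $\max_ia_i(u)=0$. By (3), the affine function $M(x)=\pi+m\langle u,u-x\rangle$ satisfies $M(x_i)\le\psi_i$. Put $\lambda=(q+1/A_{j+1})^{1/2}\ge q$. Given the query $y$, let $x^\circ$ minimize
$$\max\{M(x)-\lambda\pi,\ \max_ia_i(x)\}+\|x-(1-q)y\|^2/(2h^2),$$
and let $\psi$ be the value of the maximum there.

By optimality, $s^\circ=((1-q)y-x^\circ)/h^2$ is the slope of a convex combination $\alpha(M-\lambda\pi)+(1-\alpha)\bar C$ of active terms. Here $\bar C$ is a convex combination of the $a_i$. Let $e$ be the new unit vector and $\Gamma=\sqrt{\alpha\lambda\pi}/h$. Answer with $(x^\circ+h^2\Gamma e,\ s^\circ-\Gamma e,\ \psi)$. The new plane is
$$a=\alpha M+(1-\alpha)\bar C-\Gamma\langle e,\cdot\rangle.$$
It is at most $\psi_i$ at each $x_i$, and the old planes are at most $\psi$ at the new point. So the transcript stays consistent.

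Put $b=h\sqrt{\alpha\pi/\lambda}$ and $u^+=u+be$. Since $\Gamma b=\alpha\pi$, all planes are nonpositive at $u^+$. The expression $\psi_i+m\langle u^+,x_i-u^+\rangle$ is at least $\pi-mb^2$ at the old points. At the new point it is at least
$$\pi^+:=\pi-\lambda\pi-mb^2+q\alpha\pi\le\pi-mb^2.$$
Hence $\operatorname{gap}_m(u^+)\ge\pi^+$. Using $1+qA_{j+1}=\lambda^2A_{j+1}$ and (1),
$$h^2A_{j+1}\pi^+-b^2=h^2A_{j+1}\pi\,(1-\lambda-\alpha(\lambda-q))\ge h^2A_{j+1}\pi(1+q-2\lambda)=h^2A_j\pi.$$
Thus $\pi^+>0$ and $\|u^+\|^2\le h^2A_{j+1}\pi^+$.

**(b)** Suppose that $m>0$. Put $x^*=u+\sqrt{\pi/m}\,e$ and $\varphi_*=\max_iQ_i^m(x^*)=\max_iQ_i^m(u)+\pi/2$. The definition of the gap gives $\varphi_i\ge\varphi_*+\frac m2\|x_i-x^*\|^2$. So we may add the point $x^*$, with gradient $0$ and value $\varphi_*$, and remain consistent. The resulting objective has minimizer $x^*$, and
$$\|\hat x-x^*\|^2\ge\pi/m,\qquad\|x^*\|^2\le(1+qA_j)\pi/m.$$
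The claim follows from (2).

Suppose that $m=0$. Treat $\hat x$ as one more query and apply (a). Add the point $u^+$ with gradient $0$ and value $\max_iQ_i^0(u^+)$. The resulting objective is minimized at $u^+$. Its error at $\hat x$ is at least $\operatorname{gap}_0(u^+)\ge L\|u^+\|^2/A_{j+1}$, and (2) applies again. ∎

## Appendix B. Proof of Proposition 2

The functions $\delta(t)$, $1/\gamma(t)$ and $w(s)/w(t)$, for $s\le t\le1$, are power series in $m$ that converge uniformly for small $|m|$. Dividing (6) by $\gamma$ gives an equation $v=Kv+O(\eta)$ in $C[0,1]$, with $\|K\|=O(|m|+|\eta|)$. By the Neumann series, $v$ is unique, is $O(\eta)$, and is analytic in $(m,\eta)$ near the origin, negative values included. Hence $\Theta=1+O(|m|+|\eta|)$, and
$$\Phi(m,\eta)=w_{m-\eta}(1)\Theta-\|u\|^2$$
is analytic.

**Order zero.** We have $\Phi(m,0)=w(1)p(1)-\int_0^1\delta^2=0$, since both terms equal $\tanh(\sqrt m)/\sqrt m$.

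**Order one.** By (4), $\dot w\gamma=2(1+mw)\delta$. Fubini's theorem then gives, for every $v$,
$$\int_0^1\dot w\,\big(\gamma v+m\langle Z(t),v\rangle\big)\,dt=\big\langle2(1+mw(1))Z(1)-mw(1)X(1),\,v\big\rangle.$$
Combine this with (6) and $2H(t)=\|u\|^2-\|u-X(t)\|^2$ to obtain
$$\partial_\eta\Phi(m,0)=-p(1)\,\partial_mw_m(1)+\tfrac12w(1)\|Z(1)-X(1)\|^2+\tfrac12\int_0^1\dot w\,\|Z(1)-X(t)\|^2dt.$$
Let $Y(t)=\|Z(t)-X(t)\|^2=w(t)^{-2}\int_0^tw^2\delta^2$. Then
$$(wY)'+\dot wY=w\delta^2,\qquad \|Z(1)-X(t)\|^2=Y(t)+\int_t^1\delta^2.$$
So the last two terms of $\partial_\eta\Phi(m,0)$ sum to
$$\int_0^1w\delta^2=\frac{\sqrt m-\tanh\sqrt m}{m^{3/2}}=p(1)\,\partial_mw_m(1).$$
Thus $\partial_\eta\Phi(m,0)=0$, and $\Phi/\eta^2$ is analytic near the origin.

**Order two.** It remains to evaluate $\Phi/\eta^2$ at the origin, so take $m=0$. Then $\delta=1$, $\gamma=1/t$ and $X(t)(s)=(1-s^2/t^2)_+$. Consequently
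$$\langle1,X(t)\rangle=\tfrac23t,\qquad\|X(t)\|^2=\tfrac8{15}t,\qquad\langle s^2,X(t)\rangle=\tfrac2{15}t^3.$$
Equation (6) reads $v=\eta tH$, so $H(t)=\frac25t+\frac4{75}\eta t^3+O(\eta^2)$. Up to $O(\eta^3)$,
$$\|u\|^2=1+\tfrac4{15}\eta+\tfrac4{75}\eta^2,\qquad\Theta=1+\tfrac35\eta+\tfrac{16}{75}\eta^2,\qquad w_{-\eta}(1)=1-\tfrac13\eta+\tfrac2{45}\eta^2.$$
Therefore
$$\Phi(0,\eta)=\big(\tfrac{16}{75}-\tfrac15+\tfrac2{45}-\tfrac4{75}\big)\eta^2+O(\eta^3)=\tfrac1{225}\eta^2+O(\eta^3).$$
Continuity of $\Phi/\eta^2$ completes the proof. ∎

## Appendix C. Analysis of the Adversary

Throughout, $b_k=\|\xi_k\|+1-\alpha_k$.

### C.1 Proof of Proposition 3

The constants in $O(\cdot)$ here do not depend on $\zeta$, $m$ or $r$. We prove the following by induction on $k$.

- **(I1)** $M_k(x_i)$, $G_k(x_i)$ and $C_k(x_i)$ are at most $\psi_i$ for all $i<k$.
- **(I2)** For $i<k$, $a_i$ is a convex combination of planes $\ell_j$ with $j\le i$ and $\ell_j(x_i)=\psi_i$.
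- **(I3)** $C_k(z_k)\le0$.
- **(I4)** $\frac12\le t_kp_k\le2$ and $\|z_k\|^2\le3t_k$.

They hold for $k=0$, since $tp(t)\in[0.9,1]$ on $(0,1]$. Assume that they hold up to $k$.

**Sizes.** We have $h/t_{k+1}\le\lambda_k\le2h/t_{k+1}\le\frac12$. Each $c_j$ is a convex combination of $z_0,\dots,z_j$. Since the increments of $z$ are orthogonal, $\|z_k-c_j\|\le\|z_k\|\le2$ for $j\le k$. Hence $|P-p_k|\le3\|\xi\|$ and $\frac14\le t_{k+1}P\le3$. With $D=h^2P/\lambda_k$, this gives
$$h/4\le\Delta\le6h/t_k^2,\qquad h/8\le D\le3h.\tag{8}$$
We claim that
$$\delta_k^2\le\tfrac12(1+\alpha)D,\qquad\delta_k^2=D\,(1+O(1-\alpha)).\tag{9}$$
If $\alpha\le\frac12$, the Cauchy–Schwarz inequality gives $\delta_k^2\le\alpha D+h\zeta^2\le(\alpha+\frac14)D$, which implies both claims. If $\alpha>\frac12$, both follow from
$$\frac{\delta_k^2}D=\frac{(\alpha+\beta\zeta/P)^2}{\alpha+\beta^2h/\Delta},\qquad\beta\le1-\alpha,\qquad\zeta/P\le\tfrac18.$$
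Finally, $E$ is convex and $(\zeta/r)$-smooth, $\xi\perp e_k$, and $\|c_{k+1}-c_k\|\le4\lambda_k$. Thus
$$0\le2\lambda_k\langle\xi,z_k-c_k\rangle-U_k=O\big(h^2/(rt_k^2)\big).\tag{10}$$

**(I2).** Since $h^2\Gamma^2=\alpha\Delta+\beta\rho$, the plane of the answer is
$$a_k=\alpha\bar M+\beta\bar G+(1-\alpha-\beta)\bar C-\Gamma\langle e_k,\cdot\rangle=(\alpha+\beta)\ell_k+(1-\alpha-\beta)\bar C.$$
If $\bar C$ has positive weight, it is a convex combination of planes equal to $\psi_k$ at $x^\circ$, and hence at $x_k$. Since $a_k(x_k)=\psi_k$, we also get $\ell_k(x_k)=\psi_k$ whenever $\ell_k$ is created.

**(I3).** The old planes do not depend on the coordinate $e_k$. For the new plane, use $\bar M(z_k)=P$, $\bar G(z_k)\le G_k(z_k)\le\zeta$, and the definition of $\delta_k$.

**(I1) at the new point.** The old planes are at most $\psi_k$ at $x_k$, and $\ell_k(x_k)=\psi_k$. The increase of $\Lambda$ covers the old guards, because
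$$G_k(x_k)\le G_k(x^\circ)+h^2\Gamma\le\psi_k+\beta h+h^2\Gamma.$$
It also covers the new guard, because a good step has $\|x^\circ-c_k\|\le r/2$. By step 5,
$$M_{k+1}(x_k)=M_k(x^\circ)-\Delta-m\delta_kh^2\Gamma\le\psi_k.$$

**(I1) at an old point $x_i$.** By (10) and the $\zeta$-Lipschitz continuity of $E$,
$$M_{k+1}(x_i)-M_k(x_i)\le-\Delta+2\zeta\|c_{k+1}-c_k\|\le\lambda_k(8\zeta-P)\le0.$$
Since $x_i\perp e_k$,
$$\ell_k(x_i)\le\psi_i-\tfrac\alpha{\alpha+\beta}(M_k-\bar M)(x_i)\le\psi_i.$$
If $k$ is good, then $\alpha/(\alpha+\beta)\ge\frac12$ and
$$(M_k-\bar M)(x)\ge E(x-c_k)-\langle\xi,x-c_k\rangle\ge\tfrac\zeta2(\|x-c_k\|-r).$$
So the new guard is also at most $\psi_i$ at $x_i$.

**(I4).** The bound on $\|z_{k+1}\|$ follows from $\delta_k^2\le3h$. By (8)–(10),
$$\log\frac{p_{k+1}}{p_k}=-\lambda_k-\frac{mh^2}{\lambda_k}+O\Big(h\|\xi_k\|+mhb_k+\frac{h^2}{rt_k^2}\Big).$$
By (4), $\log(p(t_{k+1})/p(t_k))$ has the same two main terms, with error $O(h^2/t_k^2)$. Since $\sum_kh^2/t_k^2=O(\sqrt h)$,
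$$\log\frac{p_{k+1}}{p(t_{k+1})}=O\Big(h\sum_{j\le k}(\|\xi_j\|+mb_j)+\frac{\sqrt h}r\Big).\tag{11}$$
This is $O(\zeta+m+\sqrt h/r)$, so (I4) persists when $\zeta$, $m$ and $h$ are small.

**Conclusion.** Consistency follows from (I1) and (I2). The bound $\operatorname{gap}_m(z_n)\ge p_n$ follows from (3), (I1)–(I3) and $E\ge0$. The range of $p_n$ follows from (I4).

Write $w_k=w(t_k)$ and $\nu=2\lambda_kw_{k+1}=h\dot w(t_{k+1})\ge2ht_k$. Then
$$w_{k+1}-w_k=\nu+O(h^2),\qquad w_{k+1}\Delta=(1+mw_{k+1})D=\nu P/2.$$
By (9) and (10),
$$\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k&=(w_{k+1}-w_k)p_k+w_{k+1}(U_k-\Delta)-(1+mw_{k+1})\delta_k^2\\
&\ge\nu\big(p_k+\langle\xi,z_k-c_k\rangle-P\big)+\tfrac14(1-\alpha)\nu P-O\big(h^2/(rt_k)\big).
\end{aligned}$$
The bracket equals $r\|\xi\|^2/(2\zeta)$, and $\nu P\ge2D\ge h/4$. Summing and using $\mathcal E_0\ge0$ proves (7). ∎

### C.2 Proof of Proposition 4

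**(a)** By (7), $h\sum(1-\alpha_k)$ and $h\sum t_k\|\xi_k\|^2$ are $o(1)$. Since $\|\xi_k\|\le\zeta$, it follows that $h\sum b_k=o(1)$. A step that is not good has $b_k\ge\zeta/2$, so such steps form a fraction $o(1)$ of all steps.

By (8), $h^2\Gamma_k=O(h^{3/2}/t_k)$. Hence $\Lambda_n=o(1)$, and good steps satisfy $\|x_k-c_k\|\le r$.

By (11), $p_k=p(t_k)(1+o(1))$. Together with (8) and (9), this gives
$$\delta_k^2=h\,\delta(t_k)^2(1+o(1)+O(b_k)),\qquad h\Gamma_k^2=\gamma(t_k)^2(1+o(1)+O(b_k)).\tag{12}$$
The first relation implies $z_k=Z(t_k)+o(1)$. The update of $c_k$ reads
$$w_{k+1}c_{k+1}=w_kc_k+h\dot w(t_{k+1})z_k+O(h^2).$$
Therefore $w_kc_k=\int_0^{t_k}\dot wZ+o(1)=w_kX(t_k)+o(1)$. For small $t_k$, both $c_k$ and $X(t_k)$ have norm $O(\sqrt{t_k})$. So $c_k=X(t_k)+o(1)$ uniformly in $k$.

**(b) Construction.** We seek $\tilde u=z_n+\tilde v$, with $\tilde v=\sum_kv_ke_k$, such that every plane satisfies
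$$\ell_k(\tilde u)=\tau_k:=\begin{cases}-\eta H(t_k),&k\text{ good},\\-\frac\eta2\|u\|^2,&\text{otherwise.}\end{cases}$$
Put $v_k=0$ if step $k$ created no plane. Otherwise, with $v^{<k}=\sum_{j<k}v_je_j$, the requirement is the triangular recursion
$$\Gamma_kv_k=\alpha_k\langle\xi_k-mz_k,v^{<k}\rangle+\beta_k\big(\bar G_k(z_k+v^{<k})-\zeta\big)-(\alpha_k+\beta_k)\tau_k.\tag{13}$$

The function $\bar G_k$ is a convex combination of functions
$$\ell_j+\tfrac\zeta4(\langle o_j,\cdot-c_j\rangle-r)-\Lambda_k,\qquad j<k,\quad\|o_j\|\le1.$$
Since $\ell_j(z_k+v^{<k})=\tau_j=O(1)$, its value in (13) is $O(1+\|v^{<k}\|)$. Also $\Gamma_k\ge(\alpha_k+\beta_k)/(3\sqrt h)$ by (8). Thus $v_k^2\le Ch(1+\|v^{<k}\|^2)$, and Grönwall's inequality gives $\|\tilde v\|=O(1)$ and $v_k=O(\sqrt h)$.

Now (6), (12), (13) and part (a) give
$$\frac{v_k}{\sqrt h}-v(t_k)=-\frac{m\langle Z(t_k),\tilde v-v\rangle}{\gamma(t_k)}+o(1)+O(b_k).$$
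For steps that are not good this holds because all terms are bounded and $b_k\ge\zeta/2$. The functions $v$, for $\eta\in[0,m]$, are equicontinuous. Taking $L^2$ norms therefore gives $\|\tilde v-v\|\le2m\|\tilde v-v\|+o(1)$. Hence $\tilde u=u+o(1)$.

**The maximum in (3).** Fix $i$. By (I2), it suffices to consider planes with $\ell_j(x_i)=\psi_i$. If $j$ is good, then $G_n(x_i)\le\psi_i$ forces $\|x_i-c_j\|\le r+4\Lambda_n/\zeta$. Consequently
$$\begin{aligned}
\ell_j(\tilde u)-\tfrac\eta2\|x_i-\tilde u\|^2&\le-\eta H(t_j)-\tfrac\eta2\|X(t_j)-u\|^2+Cr+o(1)\\
&=-\tfrac\eta2\|u\|^2+Cr+o(1).
\end{aligned}$$
If $j$ is not good, the last bound is immediate from the choice of $\tau_j$.

**The minimum in (3).** By (I1), its $i$-th term is at least $J(x_i)+E(x_i-c_n)$, where
$$J(x)=p_n+m\langle z_n,z_n-x\rangle+m\langle\tilde u,x-\tilde u\rangle+\tfrac\eta2\|x-\tilde u\|^2.$$
This function is convex, and $\|\nabla J(c_n)\|=\|m\tilde v+\eta(c_n-\tilde u)\|\le5m\le\zeta$. The lower bound on $E$ then shows that every term is at least
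$$J(c_n)-\zeta r/2=\Theta-\tfrac\eta2\|u\|^2-\zeta r/2+o(1).$$
Subtracting the bound on the maximum proves (b). ∎

## Appendix D. Proof of Theorem 7

Notation in this appendix follows Section 5, and $\lesssim$ hides absolute constants. Put $\sigma_*=\sqrt q$, so that $\hat\sigma\ge\sigma_*$ at all times. Call $\varphi(\hat x)-\min\varphi$ the *error*.

### D.1 One epoch

Consider the first $t\ge1$ queries of an epoch, none of which ends it, and put $\bar\sigma=\sigma_{t-1}$. We show that they multiply the error by at most
$$C(\omega/\sigma_*)^2(1-\bar\sigma)^{2t}.\tag{14}$$
The error never increases, so we may assume $t\ge n:=\lceil1/\omega\rceil$.

The function $\bar\varphi=\max_jQ_j^{m(\bar\sigma)}$ realizes the transcript. Translate so that it has minimizer $0$ and minimum $0$. For the analysis, continue the iteration on $\bar\varphi$ with $\sigma_k=\bar\sigma$ for $k\ge t$. Put
$$\rho_k=1-\sigma_k,\quad\Pi_k=\prod_{j<k}\rho_j^2,\quad d_k=\frac{\sigma_k-\sigma_{k+1}}\omega,\quad S_k=\bar\varphi(x_k)+\|v_k\|^2.$$
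Then $d_k\ge0$, $\sum d_k\le\varepsilon_0$ and $\omega^2\|x_k\|^2\lesssim S_k$. Since $x_{k+1}$ is the proximal point of $y_k$, we have $\|x_{k+1}\|\le\|y_k\|$ and $\bar\varphi(x_{k+1})+\frac12\|g_k\|^2\le S_k$. In particular $S_{k+1}\lesssim S_k$.

With $m=m(\sigma)$ and $z_k=x_k+\frac{1+\sigma}{2\sigma}v_k$, define
$$\begin{aligned}
V_k^\sigma(u,c)&=\bar\varphi(x_k)-c-\tfrac m2\|x_k-u\|^2+m\|z_k-u\|^2,\\
J_k^\sigma(u,c)&=c-\bar\varphi(x_{k+1})-\langle g_k,u-x_{k+1}\rangle-\tfrac m2\|u-x_{k+1}\|^2.
\end{aligned}$$
We omit the superscript when $\sigma=\sigma_k$. Expansion gives the triple momentum identity
$$V_{k+1}^{\sigma_k}(u,c)=\rho_k^2V_k(u,c)-\rho_k^2J_k(x_k,\bar\varphi(x_k))-(1-\rho_k^2)J_k(u,c).$$
Consistency gives $J_k(x_k,\bar\varphi(x_k))\ge0$. Within $[(1-\varepsilon_0)\omega,\omega]$, changing $\sigma$ by $d\omega$ changes $V_k^\sigma$ and $J_k^\sigma$ by $O(d(S_k+\omega^2\|u\|^2))$. Hence
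$$V_{k+1}(u,c)\le\rho_k^2V_k(u,c)-(1-\rho_k^2)J_k(u,c)+Cd_k(S_k+\omega^2\|u\|^2).\tag{15}$$
Write $s_k=S_k/\Pi_k$ and $e_k=V_k(0,0)/\Pi_k$, so that $|e_k|\lesssim s_k$. The constants in Steps 1 and 2 do not depend on $\varepsilon_0$.

**Step 1: the energy controls the state.** Fix $i\le k$, take maxima over $i\le j\le k$, and put
$$T=s_i+\max(e_j)_++\varepsilon_0\max s_j.$$
The quantities $\bar\varphi(x_j)-\frac12m(\bar\sigma)\|x_j\|^2$ and $\omega^2\|z_j\|^2$ are nonnegative, so both are $O(T\Pi_j)$. Since $(1+\sigma_j)y_j=\rho_jx_j+2\sigma_jz_j$, the numbers $a_j=\omega\|x_j\|/\sqrt{\Pi_j}$ satisfy
$$a_{j+1}\le\frac{a_j+C\sigma_j\sqrt T}{1+\sigma_j}.$$
Thus $a_j\lesssim\sqrt T$. It follows that $\bar\varphi(x_j)$ and $\|v_j\|^2$ are $O(T\Pi_j)$. For small $\varepsilon_0$, we absorb the last term of $T$ and obtain
$$\max s_j\lesssim s_i+\max(e_j)_+.$$

**Step 2: a rough rate.** Since $J_j^{\bar\sigma}(0,0)\ge0$, (15) gives $e_{j+1}\le e_j+C(\varepsilon_0\omega+d_j)s_j$. Step 1 and Grönwall's inequality give $s_k\lesssim s_i\exp(C\varepsilon_0\omega(k-i))$. For small $\varepsilon_0$, this implies $S_k\lesssim S_i\exp(-\omega(k-i))$.

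**Step 3: the exact rate.** For an integer $b\ge0$, put
$$i=bn,\qquad K=i+n\lceil4\log(b+2)\rceil,\qquad D_b=\sum_{j=i}^{K-1}d_j.$$
Take $(u,c)=(x_K,\bar\varphi(x_K))$. Consistency gives $J_j^{\sigma_K}(u,c)\ge0$, so $J_j(u,c)\ge-CD_bS_i$ for $i\le j<i+n$.

Step 2 gives $S_K\lesssim(b+2)^{-4}S_i$. For $i\le k\le i+n$, replacing $(u,c)$ by $(0,0)$ therefore changes $V_k$ by $O((b+2)^{-2}S_i)$. Summing (15) over the block gives
$$e_k\le e_i+C\big(D_b+(b+2)^{-2}\big)s_i.$$
By Step 1, the quantity $S_0+\max_{j\le bn}(e_j)_+$ grows by a factor of at most $1+CD_b+C(b+2)^{-2}$ per block. Each $d_j$ occurs in $O(\log(2+\omega j))$ of the sums $D_b$. Hence
$$S_k\lesssim\exp\Big(C\sum_jd_j\log(2+\omega j)\Big)\Pi_kS_0.$$
On the other hand, $\Pi_t\le(1-\bar\sigma)^{2t}\exp(-2\omega\sum_j(j+1)d_j)$. The function $C\log(2+x)-2x$ is bounded above on $[0,\infty)$, so
$$B:=\max_{t-n\le j\le t}S_j\lesssim(1-\bar\sigma)^{2t}S_0.$$

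**Step 4: return to $\varphi$.** For $t-n\le j<t$, convexity of the true function $\varphi$ gives
$$J_j(u,0)\ge-\varphi(u)-C(B+\omega^2\|u\|^2).$$
Sum (15) over these indices, using $|V_j(u,0)|\lesssim B+\omega^2\|u\|^2$ and $\sum(1-\rho_j^2)\asymp1$. This gives $-\varphi(u)\lesssim B+\omega^2\|u\|^2$, and hence
$$\varphi(x_t)-\varphi(u)\lesssim B+\omega^2\|u-x_t\|^2\qquad\text{for all }u.$$
Take $u=x_t+\theta(x^*-x_t)$, where $\theta$ is a small absolute multiple of $(\sigma_*/\omega)^2$. Convexity and $\sigma_*^2\|x_t-x^*\|^2\le2(\varphi(x_t)-\min\varphi)$ give
$$\varphi(x_t)-\min\varphi\lesssim(\omega/\sigma_*)^2B.$$
If $B\le S_0/2$, then $S_0\le2(\varphi(x_0)-\varphi(x_t))$, which is at most twice the initial error. Otherwise $(1-\bar\sigma)^{2t}\gtrsim1$. In both cases (14) follows.

### D.2 All epochs

Let epoch $i$ start with $\omega_i$ and use $t_i$ queries up to the time under consideration. Put
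$$\varsigma_i=\max\{\sigma_*,(1-\varepsilon_0)\omega_i\},\qquad K_i=C(\omega_i/\sigma_*)^4,$$
with $C$ large. The $\omega_i$ decrease geometrically and stay at least $\sigma_*$.

The convex phases use at most $\lceil1/\sigma_*\rceil$ queries in total. By Taylor and Drori (2023, Theorem 3), the error is at most $R^2/k^2$ after $k$ such queries. So epoch $i$ starts with error at most $\omega_i^2R^2$. Apply (14) to all but its last query. The epoch multiplies the error by at most $\min\{1,K_i(1-\varsigma_i)^{2t_i}\}$, and it leaves error at most
$$\sigma_*^2R^2K_i(1-\varsigma_i)^{2t_i}.\tag{16}$$
Since $\min\{1,x\}\le x^{\sigma_*/\varsigma_i}$, Bernoulli's inequality and the geometric decrease of $\omega_i$ give
$$\min\{1,K_i(1-\varsigma_i)^{2t_i}\}\le K_i^{\sigma_*/\varsigma_i}(1-\sigma_*)^{2t_i},\qquad\prod_iK_i^{\sigma_*/\varsigma_i}\lesssim1.\tag{17}$$

Of the first $N_1=2\lceil1/\sigma_*\rceil$ queries, the epochs use at least $1/\sigma_*$. Since $\sum_i(\sigma_*/\omega_i)^{1/2}\lesssim1$, some epoch has $t_i\gtrsim(\sigma_*\omega_i)^{-1/2}$. By (16), the error at time $N_1$ is $O(\sigma_*^2R^2)$.

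For the epoch in progress at time $N_1$, if there is one, combine this bound with (16) and (17). For later epochs use (17). The error at any time $N\ge N_1$ is then $O(\sigma_*^2R^2(1-\sigma_*)^{2N})$. Strong convexity gives
$$\|\hat x-x^*\|^2\lesssim(1-\sqrt q)^{2N}R^2.$$
An absolute factor is absorbed by $O(\sqrt\kappa)$ queries, so (2) and (5) complete the proof. ∎
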